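\documentclass[10pt,aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hF}{\hat{F}}
\newcommand{\hG}{\hat{G}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\sX}{{\times}}
\newcommand{\sO}{{\circ}}
\newcommand{\sL}{\mathsf{l}}
\newcommand{\sR}{\mathsf{r}}
\newcommand{\hdP}{{\vdash}}
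\newcommand{\hdD}{{\dashv}}
\newcommand{\hdR}{{\rightarrow}}
\newcommand{\hdL}{{\leftarrow}}

\begin{document}

\title{Isometric tensor network optimization at exponentially large bond dimension is NEXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy gradients of isometric tensor network states decay only polynomially in the bond dimension $\chi$. This raises the hope that the variational optimum can be found at a cost polynomial in $\chi$. We determine the worst-case complexity of this task for $\chi=2^q$, with polynomially many qubits $q$ per bond. For matrix product states (MPS) and binary tree tensor network states (TTNS), estimating the optimal energy to inverse-polynomial precision is NEXP-complete, already for site-dependent nearest-neighbor chains with 16 states per site. The same holds for the binary multiscale entanglement renormalization ansatz (MERA) on sites of $q$ qubits, with finite-range terms that act on at most eight qubits each. The difficulty comes from the ansatz: the unconstrained problem is in QMA, and our Hamiltonians have explicit, efficiently preparable states of nearly minimal energy. Hardness persists if the optimizer may enlarge $\chi$ by any fixed power of the number of qubits. For MPS and TTNS at precision $1/\poly(\chi)$, it persists for a factor $\exp(\log^{1-\epsilon}\chi)$. For site dimensions polynomial in $\chi$, we also show that the optimal energy density is NP-hard to estimate to a constant precision, even if $\chi$ may be enlarged by any given constant factor.
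\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Tensor network states (TNS) replace a groundstate problem by an optimization over states with a limited bond dimension $\chi$. Matrix product states (MPS) \cite{Schollwoeck}, tree tensor network states (TTNS) \cite{Shi}, and the multiscale entanglement renormalization ansatz (MERA) \cite{Vidal} can be built from isometries. They can therefore be prepared on quantum computers, where a bond of $q$ qubits has dimension $\chi=2^q$ \cite{MiaoVQE}. Miao and Barthel \cite{MiaoBarthel,BarthelMiao} showed that these states avoid the barren plateaus \cite{McClean} of generic circuits. For extensive Hamiltonians with finite-range interactions, the Haar variance of the energy gradient for an MPS tensor, or for a tensor in a given layer, is to leading order independent of the system size and falls off as a power of $\chi$. An optimization step also costs only a power of $\chi$, and it has been argued that the local minima of MPS lie close to the global one \cite{Zhang}. Can one then reach the best TNS at a cost polynomial in $\chi$, at least when the physical problem is tractable?

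Earlier results leave this open. For constant $\chi$, the best MPS can be found in polynomial time, with a cost exponential in a power of $\chi$ \cite{SchuchCirac,AAI}. Gapped chains can also be solved in polynomial time \cite{LVV}. Eisert \cite{Eisert} showed that optimizing several MPS tensors while the others are frozen is NP-hard. Schuch, Cirac, and Verstraete \cite{SCV} proved NP-hardness of the full MPS problem. In their examples the exact ground states are MPS, so the hardness is inherited from the Hamiltonian, and exact diagonalization yields the optimal variational energy. Without restrictions on the state, estimating the groundstate energy of a chain is QMA-complete \cite{Kitaev,AGIK}. For local Hamiltonians, the minimization over states that factorize across one cut is still in QMA \cite{Chailloux}. Gharibian and Kamminga \cite{Gharibian} showed that detecting low-energy states of small entanglement entropy is QMA(2)-hard. For learning with tree networks, benign landscapes are known to be compatible with worst-case hardness \cite{Furman}.

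In this work, we show that TNS optimization is complete for nondeterministic exponential time (NEXP). Recall that
\[
 \mathrm{NP}\subseteq\mathrm{QMA}\subseteq\mathrm{PSPACE}\subseteq\mathrm{EXP}\subseteq\mathrm{NEXP}
 \quad\text{and}\quad \mathrm{NP}\neq\mathrm{NEXP}.
\]
So, unless $\mathrm{EXP}=\mathrm{NEXP}$, finding the best TNS is harder in the worst case than diagonalizing the Hamiltonian.

Consider $\hH=\sum_i\hh_i$ with $\|\hh_i\|\leq1$ on an open chain of $L$ sites of dimension $d$. For a given class of TNS, let
\begin{equation}
 E_\chi:=\min\big\{\bra\Psi|\hH|\Psi\ket:\ \Psi\text{ is a normalized TNS with bond dimensions at most }\chi\big\}.
\end{equation}
The input of the \emph{TNS energy problem} consists of the terms $\hh_i$, the numbers $L$ and $q=\log\chi$ in unary, and thresholds $a<b$ whose difference is at least an inverse polynomial in the input length. Logarithms are to base 2. One has to decide whether $E_\chi\leq a$ or $E_\chi\geq b$. In practice, one responds to a stalled optimization by increasing $\chi$. We therefore also consider the easier problem with \emph{slack} $K$, which is to distinguish $E_\chi\leq a$ from $E_{K\chi}\geq b$.

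\begin{theorem}[MPS and TTNS]\label{thm:main}
For every language $\Lang\in\mathrm{NEXP}$, there are a constant $C$ and an algorithm with the following properties. Given a string $z$ of length $n\geq2$ and an integer $K\geq2$, it runs in time $\poly(n,\log K)$. It outputs a site-dependent nearest-neighbor Hamiltonian with $d=16$ and $0\leq\hh_i\leq1$ on $L$ sites, a bond dimension $\chi$ with $\log\chi\leq n^C\log K$, and a number $\Delta\geq(KL)^{-C}$. Both $L$ and $\chi$ are powers of two, and:
\begin{itemize}
\item[(a)] For every $z$, an explicit circuit of size $\poly(L)$ prepares a state of energy at most $2^{-n}\Delta$.
\item[(b)] If $z\in\Lang$, some state of energy at most $2^{-n}\Delta$ has Schmidt rank at most $\chi$ between every interval and its complement.
\item[(c)] If $z\notin\Lang$, every state with Schmidt rank at most $K\chi$ between the two halves of the chain has energy at least $\Delta$.
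\end{itemize}
For these chains, the energy problems for MPS and binary TTNS are NEXP-complete, also with slack $L^\alpha$ for any fixed $\alpha$. At precision $b-a\geq1/\poly(\chi)$, they are NEXP-hard with slack $\exp(\log^{1-\epsilon}\chi)$ for any fixed $\epsilon>0$.
\end{theorem}

For MERA, we take $d=\chi$, as in the numerical tests of Ref.~\cite{MiaoBarthel}.

\begin{theorem}[MERA]\label{thm:mera}
Consider binary 1D MERA with at least two layers on sites of $q$ qubits, with $\chi=2^q$. Let each Hamiltonian term act on at most eight qubits, located within six consecutive sites. The energy problem is NEXP-complete, also with slack $q^\alpha$ for any fixed $\alpha$. In all instances produced by the reduction, $\hH\geq0$ and a state of energy at most $a$ has an explicit polynomial-size circuit.
\end{theorem}

If the site dimension grows with $\chi$ and the terms are written out as dense matrices, a constant precision in the energy density is already hard to reach.

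\begin{theorem}[Energy densities]\label{thm:dense}
For every integer $K\geq1$ there is an $\varepsilon>0$ such that it is NP-hard to distinguish $E_\chi/L\leq\varepsilon/2$ from $E_{K\chi}/L\geq\varepsilon$. Here $L\geq8$ is any power of two, $d\leq\poly(\chi)$, and the terms are given as matrices. This holds for MPS with translation-invariant nearest-neighbor Hamiltonians, for binary TTNS with nearest-neighbor Hamiltonians of period four, and for binary MERA with at least two layers, $d=\chi$, period eight, and range six. For these instances, an exact ground state can be computed in time $\poly(\chi)$.
\end{theorem}

The proofs rest on three ideas. (i) For a state $\sum_v\psi_v|v\ket|v\ket$, the Schmidt rank is the number of nonzero amplitudes. A rank bound can thus force a state to select one label for each of exponentially many variables. (ii) By itself, this tolerates only a slack barely above one. We increase the slack by entangling a few registers across the cut and comparing them with many reference registers that do not contribute to the rank. (iii) A chain that runs the verification generates entanglement of its own, which would normally hide the rank of the input. We let the chain create and remove a large number of Bell pairs before it verifies. Its bond dimension is then determined by that early stage, in which the input is still untouched.

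Step (i) adapts the proof states and tests with which Jeronimo and Wu \cite{JW} and Bassirian, Fefferman, and Marwaha \cite{BFM} obtained NEXP from quantum proofs with nonnegative amplitudes. Sparsity takes the place of nonnegativity, which also relates this step to the hardness of sparse principal component analysis \cite{CPR}. Quantum proofs with a limited amount of shared entanglement are studied in Ref.~\cite{DellaSchiava}. The chain in step (iii) is a variant of the moving-register construction of Ref.~\cite{AGIK}, and Refs.~\cite{GH,Irani} used history states to create highly entangled chains.

\section{Verifiers for states of bounded Schmidt rank}\label{sec:verifier}
A \emph{verifier} is a circuit of two-qubit gates that acts on an input state $\xi$ and ancillas in state $|0\ket$. It rejects if a designated output qubit is found in state $|1\ket$. This happens with probability $\bra\xi|\hR|\xi\ket$, where $0\leq\hR\leq1$ is its \emph{rejection operator}. All random choices below have dyadic probabilities, so a fixed finite gate set with entries in $\mathbb{Q}(\mathrm{i},\sqrt2)$ suffices.

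\subsection{Constraint systems}
We use the doubly explicit PCP theorem for NEXP \cite{JW}; see also Ref.~\cite{BFM}. For $\Lang\in\mathrm{NEXP}$, it assigns to each string $z$ of length $n$ a system of $2^{\poly(n)}$ constraints of constant arity over a constant alphabet. The system is satisfiable if $z\in\Lang$. Otherwise, every assignment violates at least a constant fraction of the constraints. In time $\poly(n)$, one can compute the size of the system and the variables and predicate of any constraint. For any variable, one can also compute the number of constraints containing it, the $i$th of these, and the index $i$ of a given one. For $\Lang\in\mathrm{NP}$, the ordinary PCP theorem \cite{ALMSS} gives such a system of size $\poly(n)$.

\begin{lemma}\label{lem:csp}
For $\Lang\in\mathrm{NEXP}$ there are powers of two $k,\sigma,1/\kappa\geq2$ with the following property. To each $z$ belong a power of two $N\leq2^{\poly(n)}$, permutations $\pi_1,\dotsc,\pi_k$ of $[N]=\{1,\dotsc,N\}$, and predicates $c_j:[N]\times[\sigma]^2\to\{0,1\}$. The number $N$ and the functions $\pi_j^{\pm1}$ and $c_j$ are computable in time $\poly(n)$. For a labeling $f:[N]\to[\sigma]$, put
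\[
 \val(f):=\Avg_{j,x}\,c_j\big(x,f(x),f(\pi_jx)\big).
\]
If $z\in\Lang$, then $\val(f)=1$ for some $f$. If $z\notin\Lang$, then $\val(f)\leq1-\kappa$ for all $f$. For $\Lang\in\mathrm{NP}$, one can take $N\leq\poly(n)$.
\end{lemma}
\begin{proof}
This is the usual expander replacement \cite{PY}. A point $x$ is a constraint together with one of its slots, and a label is an assignment to all variables of that constraint. The permutation $\pi_1$ cycles through the slots of each constraint, and $c_1$ demands two equal labels that satisfy the constraint. The other permutations act on the $s$ occurrences of each variable, and their predicates demand that the two labels agree on this variable.

For these permutations, we take a cyclic shift and two copies of the affine generators of the Gabber--Galil expander on $\mathbb{Z}_{\lfloor\sqrt s\rfloor}^2$ \cite{GG}. One copy acts on the first $\lfloor\sqrt s\rfloor^2$ occurrences and the other on the last $\lfloor\sqrt s\rfloor^2$. For $s\geq64$, the two copies cover all occurrences and share at least half of them, so the edge expansion is bounded below by a constant. For $s<64$, the shift ensures this.

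Suppose that $f$ fails a fraction $\delta$ of the predicates. By expansion, only $O(\delta N)$ occurrences differ from the most frequent value of their variable. Only $O(\delta N)$ constraints have a failing $c_1$. The most frequent values therefore satisfy all but $O(\delta N)$ constraints, and $\delta$ is bounded below if $z\notin\Lang$. Finally, round $N$, $k$, and $\sigma$ up to powers of two by adding fixed points and permutations with trivial predicates, and labels that $c_1$ rejects. This changes the bound by a constant factor.
\end{proof}

\subsection{One register}
\begin{lemma}\label{lem:single}
There are constants $\theta,g\in(0,1)$ and $\gamma\in(0,1/3)$, and a $\poly(n)$-size test on $\mathbb{C}^N\otimes\mathbb{C}^\sigma$ with acceptance operator $\hQ$, such that:
\begin{itemize}
\item[(a)] The uniform superposition $|u\ket$ of all basis states is accepted with probability at least $\theta+2g$.
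\item[(b)] If $z\in\Lang$, the same holds for some state with $N$ nonzero amplitudes.
\item[(c)] If $z\notin\Lang$ and a density operator obeys $\Tr(\hat\rho\,\hQ)>\theta-g$, then the diagonal of $\hat\rho$ has weight at least $\gamma$ outside every set of at most $(1+\gamma)N$ basis states.
\end{itemize}
\end{lemma}
\begin{proof}
Let $|+\ket$ be the uniform superposition in $\mathbb{C}^\sigma$, and define
\begin{equation}
 \hF:=1\otimes|+\ket\bra+|,\qquad
 \hG:=\frac1k\sum_{j,x,a,b}c_j(x,a,b)\,|\pi_jx,b\ket\bra x,a|.
\end{equation}
View the labels as bit strings. Then $\hG/\sigma$ is the average over $j\in[k]$, $a'\in[\sigma]$, and $\beta\in\{0,1\}$ of the efficiently implementable unitaries
\[
 |x,a\ket\mapsto(-1)^{\beta[1-c_j(x,a,a\oplus a')]}\,|\pi_jx,a\oplus a'\ket .
\]
Hence $\|\hG\|\leq\sigma$. With $\operatorname{Re}\hG=(\hG+\hG^\dag)/2$, a Hadamard test has the acceptance operator $(1+\operatorname{Re}\hG/\sigma)/2$. Put $y:=3\sigma^3$, choose a power of two $\Lambda\geq2y^2/\kappa$, and let
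\begin{equation}
 \hY:=\operatorname{Re}\hG-2\sigma^3\hF,\qquad
 \hZ:=\hY+\Lambda\sigma|u\ket\bra u|,\qquad
 \zeta:=1-2\sigma^2+\Lambda .
\end{equation}
Then $\|\hY\|\leq y$ and $\bra u|\hZ|u\ket\geq2\Lambda-y\geq\zeta$. If $\val(f)=1$, the state $N^{-1/2}\sum_x|x,f(x)\ket$ has $\bra\hG\ket=1$, $\bra\hF\ket=1/\sigma$, and squared overlap $1/\sigma$ with $u$. So it has $\bra\hZ\ket=\zeta$.

Now let $z\notin\Lang$. Let $S$ be a set of $N$ basis states and $|S\ket$ their uniform superposition. Write $n_x$ for the number of labels $a$ with $(x,a)\in S$, and put $\mu:=\Avg_x(n_x-1)^2$. As $\Avg_xn_x=1$, we have $\bra S|\hF|S\ket=(1+\mu)/\sigma$. The pairs $(j,x)$ with $n_x=n_{\pi_jx}=1$ contribute at most $1-\kappa$ to $\bra S|\hG|S\ket$, because the labels at such points extend to a labeling. The other pairs form a fraction of at most $2\mu$, and each has at most $\sigma^2$ terms. Thus $\bra S|\hG|S\ket\leq1-\kappa+2\sigma^2\mu$, and
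\[
 \bra S|\hY|S\ket\leq1-\kappa-2\sigma^2 .
\]
For a unit vector $\psi$ supported on $S$, write $\sigma|\bra u|\psi\ket|^2=|\bra S|\psi\ket|^2=1-\delta^2$. The trace distance of $\psi$ and $|S\ket$ is $\delta$, so
\begin{equation}\label{eq:sparse}
 \bra\psi|\hZ|\psi\ket\leq\zeta-\kappa+2y\delta-\Lambda\delta^2\leq\zeta-\kappa+y^2/\Lambda\leq\zeta-\kappa/2 .
\end{equation}

Choose a power of two $\Omega\geq2\sigma+2\sigma^3+\Lambda\sigma$, and set
\begin{equation}
 \hQ:=\frac{\hZ+\sigma+2\sigma^3}{\Omega}
 =\frac{2\sigma}{\Omega}\,\frac{1+\operatorname{Re}\hG/\sigma}{2}+\frac{2\sigma^3}{\Omega}(1-\hF)+\frac{\Lambda\sigma}{\Omega}|u\ket\bra u| .
\end{equation}
This is a random choice among three efficient tests and outright rejection. Define $g:=\kappa/(8\Omega)$, $\theta:=(\zeta+\sigma+2\sigma^3)/\Omega-2g$, and $\gamma:=g^2/2$. Claims (a) and (b) follow. By Eq.~\eqref{eq:sparse}, for $z\notin\Lang$, states with at most $N$ nonzero amplitudes are accepted with probability at most $\theta-2g$.

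For (c), suppose that $\hat\rho$ has weight at least $1-\gamma$ on at most $(1+\gamma)N$ basis states. Then its $N$ heaviest basis states carry weight at least $(1-\gamma)/(1+\gamma)\geq1-2\gamma$. Projecting onto them and normalizing moves $\hat\rho$ by at most $\sqrt{2\gamma}=g$ in trace distance. Hence $\Tr(\hat\rho\,\hQ)\leq\theta-g$.
\end{proof}

\subsection{Increasing the slack}
Independent repetition does not increase the slack, since a state could give up one copy and spend the saved rank on the others. The reference registers in the next construction prevent this.

\begin{proposition}\label{prop:amp}
Let $m$ and $t$ be powers of two. There is a verifier with $\poly(n,m,t)$ gates on $(m+t)\poly(n)$ qubits, whose input space $\A\otimes\B$ has $\dim\A=(\sigma N)^{m+t}$ and $\dim\B=(\sigma N)^m$, such that:
\begin{itemize}
\item[(a)] A fixed product of Bell pairs and single-qubit states is rejected with probability at most $\mathrm{e}^{-8g^2t}$. It has Schmidt rank $(\sigma N)^m$.
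\item[(b)] If $z\in\Lang$, some state of Schmidt rank $N^m$ is rejected with probability at most $\mathrm{e}^{-8g^2t}$.
\item[(c)] If $z\notin\Lang$, every state of Schmidt rank less than $(1+\gamma)^mN^m$ is rejected with probability at least
\begin{equation}
 \eta_m:=\frac{g^2\gamma^{2m}}{256\,m^3}.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
The space $\A$ consists of registers $A_1,\dotsc,A_m$ and reference registers $C_1,\dotsc,C_t$. The space $\B$ consists of $B_1,\dotsc,B_m$. Each register is a copy of $\mathbb{C}^N\otimes\mathbb{C}^\sigma$. The verifier applies bitwise CNOT gates from each $A_j$ to $B_j$. Then, with probability $1/4$ each, it accepts immediately or performs one of three tests:
\begin{enumerate}
\item Check that all $B_j$ are zero.
\item Apply the swap test to $A_j$ and $C_i$ for uniformly random $j$ and $i$.
\item Apply the test $\hQ$ to every $C_i$, and check that at least $\theta t$ of them accept.
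\end{enumerate}
For a one-register state $\phi$, the input $(\sum_v\phi_v|v\ket_A|v\ket_B)^{\otimes m}\otimes|\phi\ket_C^{\otimes t}$ passes the first two tests with certainty. Claims (a) and (b) follow from Lemma~\ref{lem:single} and Hoeffding's inequality.

For (c), put $s:=(1+\gamma)N$. Let $\xi$ have Schmidt rank less than $s^m$ and rejection probability $\delta$, so that each test fails with probability at most $4\delta$. Let $P$ be the distribution of the outcome $v=(v_1,\dotsc,v_m)$ of a computational-basis measurement of $A_1,\dotsc,A_m$. The CNOT gates do not change $P$.

\emph{The distribution $P$ is concentrated.} Project $\xi$ onto the subspace where $A_j$ and $B_j$ agree for all $j$. The result is $\xi'=\sum_v|v\ket_A|\varphi_v\ket_C|v\ket_B$, and the first test gives $\|\xi-\xi'\|^2=1-\|\xi'\|^2\leq4\delta$. The squared Schmidt coefficients of $\xi'$ are $\|\varphi_v\|^2\leq P(v)$. By the Eckart--Young theorem, those beyond the rank of $\xi$ sum to at most $4\delta$. So there is a set $S$ with
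\begin{equation}\label{eq:conc}
 |S|<s^m\quad\text{and}\quad P(S)\geq1-8\delta .
\end{equation}

\emph{Almost all conditional states pass the test $\hQ$.} Let $\tilde\xi$ be the state after the CNOT gates, and take expectation values in this state. Call a prefix $(v_1,\dotsc,v_{j-1})$ \emph{bad} if it has probability zero or if the conditional state of $A_j$ has $\Tr(\hat\rho\,\hQ)\leq\theta-g$. Let $\hPi$ project onto the bad prefixes for a fixed $j$, and let $\hat S_{ji}$ swap $A_j$ and $C_i$. A swap test fails with probability $\|\tilde\xi-\hat S_{ji}\tilde\xi\|^2/4$, so the second test gives $\Avg_i\|\tilde\xi-\hat S_{ji}\tilde\xi\|\leq4\sqrt{m\delta}$. As $\hPi$ commutes with $\hat S_{ji}$,
\begin{equation}
 (\theta-g)\bra\hPi\ket\geq\bra\hPi\,\hQ_{A_j}\ket
 \geq\Avg_i\bra\hPi\,\hQ_{C_i}\ket-4\sqrt{m\delta}
 \geq\theta\big(\bra\hPi\ket-4\delta\big)-4\sqrt{m\delta}.
\end{equation}
For the last step, measure $\hPi$ together with the third test. With probability at least $\bra\hPi\ket-4\delta$, the prefix is bad and a fraction of at least $\theta$ of the reference registers accept. It follows that $\bra\hPi\ket\leq8\sqrt{m\delta}/g$. Summing over $j$, the probability that $v$ has any bad prefix is at most $8m^{3/2}\sqrt\delta/g$.

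\emph{The distribution $P$ is close to a spread-out one.} Define $P'$ by drawing $v_j$ from the conditional distribution of $P$ if the current prefix is not bad, and uniformly if it is bad. The two sampling processes can be coupled until the first bad prefix, so their total variation distance is at most $8m^{3/2}\sqrt\delta/g$. Every conditional distribution of $P'$ has weight at least $\gamma$ outside any set of size at most $s$. This follows from Lemma~\ref{lem:single}(c) and, for the uniform distribution, from $s\leq(1-\gamma)\sigma N$.

Since $|S|<s^m$, fewer than $s$ values of $v_1$ have $s^{m-1}$ or more continuations in $S$. With probability at least $\gamma$, we thus draw a $v_1$ with fewer than $s^{m-1}$ continuations. Repeating this $m$ times shows that $P'(v\notin S)\geq\gamma^m$. Together with Eq.~\eqref{eq:conc},
\[
 \gamma^m\leq8\delta+8m^{3/2}\sqrt\delta/g\leq16\,m^{3/2}\sqrt\delta/g ,
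\]
which is $\delta\geq\eta_m$.
\end{proof}

\subsection{Bell pairs and spectators}
Let $\Phi_D$ be a maximally entangled state of Schmidt rank $D$. Its presence across a cut uses up a factor $D$ of the available rank, in the following robust sense.

\begin{lemma}\label{lem:pad}
Let $0\leq\hR\leq1$ satisfy $\bra\hR\ket\geq\eta$ for all unit vectors of Schmidt rank at most $r'\in\mathbb{N}$. Then, for every vector $\xi$ and every vector $\Theta$ of Schmidt rank at most $r'D$,
\begin{equation}\label{eq:pad}
 \sqrt\eta\,\|\xi\|\leq\|\hR^{1/2}\xi\|+2\,\|\Theta-\xi\otimes\Phi_D\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi'$ be the truncation of $\xi$ to its $r'$ largest Schmidt coefficients. Then $\xi'\otimes\Phi_D$ is a best approximation of $\xi\otimes\Phi_D$ with rank at most $r'D$. So $\|\xi-\xi'\|\leq\delta:=\|\Theta-\xi\otimes\Phi_D\|$, and
$\sqrt\eta\,(\|\xi\|-\delta)\leq\|\hR^{1/2}\xi'\|\leq\|\hR^{1/2}\xi\|+\delta$.
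\end{proof}

We call degrees of freedom on which an operator does not act \emph{spectators}. Measuring them in a product basis cannot increase a Schmidt rank, and the expectation value of the operator is the average over the outcomes. Energy lower bounds for states of bounded Schmidt rank therefore remain valid when spectators are added on either side of the cut.

\section{Matrix product states}\label{sec:mps}
A state is an open-boundary MPS with bond dimensions at most $\chi$ exactly if its Schmidt rank is at most $\chi$ at every cut. Its tensors can then be chosen isometric \cite{Schollwoeck,BLF}. The next proposition turns a rank bound on the input of a verifier into a bound on the bond dimension of a chain.

\begin{proposition}\label{prop:chain}
Consider a verifier with $M$ gates on $w$ qubits, input space $\A\otimes\B$, and rejection operator $\hR$. Put $D:=4^w$. In polynomial time, one can construct a nearest-neighbor Hamiltonian with $d=16$ and $0\leq\hh_i\leq1$, whose length is a power of two with $5w\leq L\leq\poly(w,M)$, and a circuit for an isometry $\xi\mapsto\Psi_\xi$ into the chain, such that:
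\begin{itemize}
\item[(a)] $\bra\Psi_\xi|\hH|\Psi_\xi\ket\leq\bra\xi|\hR|\xi\ket$. If $\xi$ has Schmidt rank $r$, then $\Psi_\xi$ has Schmidt rank at most $32L^2Dr$ between every interval and its complement.
\item[(b)] If $\bra\hR\ket\geq\eta$ for all states of Schmidt rank at most $r'\in\mathbb{N}$, then $\bra\hH\ket\geq c\,\eta/L^6$ for all states of Schmidt rank at most $r'D$ between the two halves of the chain. The constant $c>0$ is universal.
\end{itemize}
\end{proposition}
The proof occupies the next four subsections.

\subsection{The circuit}
Add four registers $P_1,P_1',P_2,P_2'$ of $w$ ancillas each. Arrange all $W:=5w$ qubits on a ring, numbered in the order
\begin{equation}\label{eq:ring}
 \underbrace{P_1',\ \A,\ \text{verifier ancillas},\ P_2}_{\text{qubits }1,\dotsc,W_0},\ \ P_2',\ \B,\ P_1 .
\end{equation}
Both $P_1P_1'$ and $P_2P_2'$ are arcs of the ring. The circuit first creates $w$ Bell pairs between $P_1$ and $P_1'$ and another $w$ between $P_2$ and $P_2'$, with one gate per pair. It then removes these pairs again, and finally runs the verifier.

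Let the input have Schmidt rank $r$. Between any two gates, the state has Schmidt rank at most $Dr$ between any arc and its complement. During the verification, this holds because only $w$ qubits are in use. Before that, there are two cases. If the arc splits both $P_1P_1'$ and $P_2P_2'$, its two ends lie inside these registers. It then separates $\A$ from $\B$ without splitting either, and the rank is at most $2^w2^wr$. Otherwise, the Bell pairs contribute a factor of at most $2^w$, and so does the input.

We introduce one more qubit, the \emph{accumulator}, and rewrite the circuit as a sequence of steps $\hU_1,\dotsc,\hU_J$. Step $\hU_j$ acts on the accumulator and on ring qubit $j$ (mod $W$). The accumulator starts in $|1\ket$, the step $\hU_1$ flips it to $|0\ket$, and $\hU_2,\dotsc,\hU_W$ are identities. A gate on ring qubits $i$ and $i'$ is carried out by swapping $i$ with the accumulator, applying the gate when $i'$ comes up, and swapping back. The steps in between are identities. We insert further identities so that, for some $j_*\equiv1\pmod W$, the state just before step $j_*$ is the input together with all $2w$ Bell pairs, with all other qubits in $|0\ket$. The last step swaps the output qubit into the accumulator. In total, $J=O(W(w+M))$.

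\subsection{The Hamiltonian}
We first use $\ell:=J+W+2$ sites. The space of a site is a direct sum of eight sectors. The sectors $\sX$ and $\sO$ are one-dimensional. The sectors $\sL$ and $\sR$ store one ring qubit. The \emph{heads} $\hdP$, $\hdD$, and $\hdL$ hold the accumulator. The fourth head, $\hdR$, holds the accumulator and carries one ring qubit. This gives $d=2+4+6+4=16$.

A word of sector symbols is \emph{well formed} if it reads
\begin{equation}\label{eq:word}
 \sX^{n_1}\,\sL^{n_2}\,\mathsf{h}\,\sR^{n_3}\,\sO^{n_4}\quad\text{with}\quad n_1,n_4\geq1,
\end{equation}
where $\mathsf h$ is a head, $n_2=0$ if $\mathsf h=\hdP$, and $n_3=0$ if $\mathsf h=\hdD$. Equivalently, the word starts with $\sX$, ends with $\sO$, and contains only the adjacent pairs
\[
 \sX\sX,\quad \sX\sL,\quad \sX\mathsf h,\quad \sL\sL,\quad \sL\mathsf h\ (\mathsf h\neq\hdP),\quad
 \mathsf h\sR\ (\mathsf h\neq\hdD),\quad \mathsf h\sO,\quad \sR\sR,\quad \sR\sO,\quad \sO\sO .
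\]
The head repeatedly picks up the leftmost stored qubit, carries it to the right end, and returns. The rules are
\begin{equation}\label{eq:rules}
\begin{aligned}
 &\text{1.}\ \ \hdP\,\sR\ \mapsto\ \sX\,\hdR &\qquad
 &\text{2.}\ \ \hdR\,\sR\ \mapsto\ \sL\,\hdR &\qquad
 &\text{3.}\ \ \hdR\,\sO\ \mapsto\ \sL\,\hdD\\
 &\text{4.}\ \ \hdD\,\sO\ \mapsto\ \hdL\,\sO &
 &\text{5.}\ \ \sL\,\hdL\ \mapsto\ \hdL\,\sR &
 &\text{6.}\ \ \sX\,\hdL\ \mapsto\ \sX\,\hdP .
\end{aligned}
\end{equation}
The accumulator always stays in the head. In rule 1, the stored qubit becomes the carried one. In rules 2 and 5, the head and the stored qubit trade places. Rule 3 on the bond $(j+W,j+W+1)$ applies $\hU_j$ to the accumulator and the carried qubit, and then stores the latter. We set $\hU_j=1$ for $j\leq0$. Rule 1 is omitted on the first bond, and rule 3 on the last bond.

Each rule on each bond is a partial isometry $\hat w$. It contributes the positive semidefinite term $\hat w^\dag\hat w+\hat w\hat w^\dag-\hat w-\hat w^\dag$ to a Hamiltonian $\hH_0$. In addition, $\hH_0$ contains projectors that penalize
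\begin{itemize}
\item[(P1)] every adjacent pair and boundary symbol that is not allowed in a well-formed word;
\item[(P2)] the pair $\sX\hdD$ on any bond, and the symbol $\sO$ on site $W+1$;
\item[(P3)] the head $\hdR$ on site 2 with accumulator $|0\ket$;
\item[(P4)] the head $\hdR$ on site $W+2$ with accumulator $|1\ket$;
\item[(P5)] the pair $\sX\hdR$ on the bond $(i,i+1)$ with carried qubit $|1\ket$, for each ancilla $i\in[W]$.
\end{itemize}
Let $\hH_{\text{out}}$ project onto the head $\hdR$ on site $\ell-1$ with accumulator $|1\ket$. Each bond carries a bounded number of terms. We obtain $\hH$ by dividing $\hH_0+\hH_{\text{out}}$ by a universal constant such that $0\leq\hh_i\leq1$. Finally, we append spectator sites at both ends, so that the total length $L\leq4\ell$ is a power of two and the cut after the original site $j_*+W_0$ is the central one.

\subsection{Kernel and gap}
The rules and their inverses map well-formed words to well-formed words. The span of these words is hence invariant under $\hH_0$. On its orthogonal complement, $\hH_0\geq1$ by (P1).

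Inspection of Eq.~\eqref{eq:rules} shows that at most one rule and at most one inverse rule apply to each well-formed word. There are no cycles, because rule 1 increases $n_1$ and the other rules cannot be applied indefinitely without it. The well-formed words thus split into paths. The number $\nu$ of stored and carried ring qubits is constant on each path. For $\nu=0$, each path consists of three words, with heads $\hdD$, $\hdL$, and $\hdP$. For each $\nu\geq1$ there is a single path, because the only word without a predecessor is
\begin{equation}\label{eq:first}
 \sX\,\hdR\,\sR^{\nu-1}\,\sO^{\ell-\nu-1}.
\end{equation}
A path has at most $\ell$ sweeps of $2\nu+3$ moves each, where $\nu\leq\ell-2$. So it has at most $2L^2$ words.

On the path $\nu=W$, sweep $j$ starts with the head $\hdR$ on site $j+1$, next to a symbol $\sX$ and carrying ring qubit $j$. At that moment, sites $j+2,\dotsc,j+W$ store ring qubits $j+1,\dotsc,j+W-1$ (mod $W$). The head travels to site $j+W$, applies $\hU_j$, and returns. The path ends during sweep $J+1$, and its last word is the only one with $\hdR$ on site $\ell-1$. Let $T$ be the number of words on this path. Start from the word \eqref{eq:first} with input $\xi$, all ancillas in $|0\ket$, and the accumulator in $|1\ket$. With $|\xi,\tau\ket$ denoting the state after $\tau$ moves, define the history state
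\begin{equation}\label{eq:hist}
 |\Psi_\xi\ket:=\frac1{\sqrt T}\sum_{\tau=0}^{T-1}|\xi,\tau\ket .
\end{equation}
On the full chain, the spectator sites are put in a fixed basis state.

\begin{lemma}\label{lem:gap}
On the $\ell$ original sites, the kernel of $\hH_0$ consists of the vectors $\Psi_\xi$. All other eigenvalues are at least $1/(4L^4)$.
\end{lemma}
\begin{proof}
On each path, use the rules to identify the qubit states of every word with those of the first word. The rule terms then become the Laplacian of the path, tensored with the identity. For a function $f$ on a path with $T'\leq2L^2$ vertices and any vertex $\tau_0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:path}
 \sum_\tau|f(\tau)|^2\leq T'^2\Big(|f(\tau_0)|^2+\sum_\tau|f(\tau+1)-f(\tau)|^2\Big).
\end{equation}
So a single penalized vertex raises the energy to at least $1/(4L^4)$. We may drop penalties when deriving lower bounds.

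For $\nu<W$, the first word of each path is penalized by (P2). For $\nu>W$, the head reaches site $W+2$ in the first sweep, before any step has been applied. An initial accumulator $|0\ket$ is therefore penalized by (P3), and an initial $|1\ket$ by (P4). Equation~\eqref{eq:path} applies to both components.

For $\nu=W$, keep only (P3) and (P5). The steps $\hU_1,\dotsc,\hU_W$ do not act on ring qubits, so these penalties are diagonal in the computational basis of the first word. Equation~\eqref{eq:path} applies to every basis state with a wrong accumulator or a wrong ancilla. For the other basis states we are left with the Laplacian. Its gap is $2-2\cos(\pi/T)\geq1/T^2$, and its kernel gives the states \eqref{eq:hist}.

It remains to check that the dropped penalties annihilate these states. The patterns in (P1) and (P2) do not occur on this path. The head $\hdR$ visits site $W+2$ only in sweeps $2,\dotsc,W+1$, at times when the accumulator is $|0\ket$, so (P4) also vanishes.
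\end{proof}

\subsection{Energies and Schmidt ranks}
\begin{proof}[Proof of Proposition~\ref{prop:chain}]
To prepare $\Psi_\xi$, create a uniform superposition over $\tau$, apply the first $\tau$ moves, and erase $\tau$, which can be computed from the word. By construction,
\begin{equation}\label{eq:out}
 \hH_0\Psi_\xi=0\quad\text{and}\quad\|\hH_{\text{out}}\Psi_\xi\|^2=\bra\xi|\hR|\xi\ket/T .
\end{equation}
This gives the energy bound in (a).

In every word, the stored qubits appear in the cyclic order of the ring. An interval of the chain thus holds an arc of the ring and at most two further qubits in the head. The state of the qubits is, up to one swap, a state of the circuit between two gates times a basis state of the accumulator. Undoing this swap, we get a bipartition that differs from that of an arc by at most four qubits. Each of them changes the Schmidt rank by a factor of at most two. So every term in Eq.~\eqref{eq:hist} has rank at most $16Dr$, and the sum has rank at most $16TDr\leq32L^2Dr$. This proves (a).

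For (b), we can ignore the spectator sites. Let $\Theta$ be a unit vector with Schmidt rank at most $r'D$ at the central cut. Put $E:=\bra\Theta|\hH_0+\hH_{\text{out}}|\Theta\ket$ and $\delta:=2L^2\sqrt E$. By Lemma~\ref{lem:gap}, the projection of $\Theta$ onto the kernel of $\hH_0$ is a vector $\Psi_\xi$ with
\[
 \|\Theta-\Psi_\xi\|\leq\delta\quad\text{and}\quad\|\xi\|\geq1-\delta .
\]
Equation~\eqref{eq:out} gives $\|\hR^{1/2}\xi\|\leq\sqrt T(\sqrt E+\delta)\leq2\delta\sqrt T$.

Now project onto the word that starts sweep $j_*$, with the accumulator and the verifier ancillas in $|0\ket$. This projector $\hPi_*$ is a product of single-site operators and does not increase the Schmidt rank. In this word, ring qubit $i$ sits on site $j_*+i$, so the central cut separates qubits $1,\dotsc,W_0$ from the others. By Eq.~\eqref{eq:ring}, $\sqrt T\,\hPi_*\Psi_\xi$ is the state $\xi\otimes\Phi_D$ across this cut. Applying Lemma~\ref{lem:pad} to the vector $\sqrt T\,\hPi_*\Theta$ yields
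\[
 \sqrt\eta\,(1-\delta)\leq4\delta\sqrt T .
\]
Hence $\eta\leq25\,T\delta^2\leq200\,L^6E$, which proves (b).
\end{proof}

\subsection{Choice of parameters}
\begin{proof}[Proof of Theorem~\ref{thm:main}, except for TTNS]
Apply Proposition~\ref{prop:chain} to the verifier of Proposition~\ref{prop:amp}. Let $m$ and $t$ be the smallest powers of two with $m\geq C_1\log(nK)$ and $t\geq C_2(m+n)$, and set
\begin{equation}
 \chi:=32L^2DN^m,\qquad\Delta:=c\,\eta_m/L^6 .
\end{equation}
We have $L\leq\poly(t)$ and $\eta_m\geq2^{-O(m)}$. A large enough $C_2$ therefore ensures $\mathrm{e}^{-8g^2t}\leq2^{-n}\Delta$ for all $m$, and claims (a) and (b) follow. With $C_2$ fixed, $L\leq\poly(n+m)$, and a large enough $C_1$ ensures $32L^2K<(1+\gamma)^m$. Then $K\chi=r'D$ with $r'=32L^2KN^m<(1+\gamma)^mN^m$, and claim (c) follows. The bounds on $\log\chi$ and $\Delta$ follow from $w\leq(m+t)\poly(n)$, $m=O(\log(nK))$, and $L\geq n$.

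For MPS, (b) and (c) say that $E_\chi\leq2^{-n}\Delta$ if $z\in\Lang$ and $E_{K\chi}\geq\Delta$ otherwise. If $K$ is a sufficiently high power of $n$, then $K\geq L^\alpha$ and $\Delta\geq1/\poly(L)$. If $\log K$ is a sufficiently high power of $n$, then $K\geq\exp(\log^{1-\epsilon}\chi)$. In that case $\Delta\geq\chi^{-2C}$, because $K,L\leq\chi$.

For membership in NEXP, guess all tensor entries with polynomially many bits each. Check that every tensor is exponentially close to an isometry in operator norm, and compute the state vector and its energy. This takes exponential time. Replacing the tensors by the nearest isometries changes the energy by an exponentially small amount. The same argument applies to TTNS and MERA.
\end{proof}

\section{Hierarchical TNS}\label{sec:hier}
Consider TTNS on the complete binary tree over the $L$ sites. Each edge of the tree separates a dyadic interval from its complement. A state is a TTNS with bond dimensions at most $\chi$ exactly if its Schmidt ranks for these bipartitions are at most $\chi$ \cite{Shi,BLF}. The state in Theorem~\ref{thm:main}(b) is therefore such a TTNS. The left half of the chain is a dyadic interval, so Theorem~\ref{thm:main}(c) applies to every TTNS with bond dimensions at most $K\chi$. This completes the proof of Theorem~\ref{thm:main}.

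In each layer of a binary MERA, isometry $j$ maps renormalized site $j$ to sites $2j-1$ and $2j$ of the next lower level. Disentanglers then act on the pairs $(2j,2j+1)$. The top sites are in a reference state $|0\ket$. A region is now connected to its complement by several bonds, and we fill all but one of them with Bell pairs.

\begin{proposition}\label{prop:mera}
Let $0\leq\hR\leq1$ act on registers $\A$ and $\B$ of at most $q$ qubits each. Let $d=\chi=2^q$, and let $r\leq\chi$ be a power of two. Divide the chain into cells of eight sites. In each cell, place $\A$ in site 4 and $\B$ in site 7. Let $\Phi$ consist of $q$ Bell pairs between sites 1 and 2, another $q$ between sites 5 and 6, and $q-\log r$ between sites 3 and 8. Give each cell the Hamiltonian $\hR+\hH_\Phi$, where $\hH_\Phi\geq1-|\Phi\ket\bra\Phi|$ acts on the qubits of $\Phi$ and annihilates $\Phi$. Then, for binary MERA with at least two layers:
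\begin{itemize}
\item[(a)] If $\xi$ has Schmidt rank at most $r$, some MERA with bond dimension $\chi$ has energy $\bra\xi|\hR|\xi\ket$ per cell.
\item[(b)] If $\bra\hR\ket\geq\eta$ for all states of Schmidt rank at most $Kr$, every MERA with bond dimensions at most $K\chi$ has energy at least $\eta/16$ per cell.
\end{itemize}
\end{proposition}
\begin{proof}
(a) We prepare $\xi\otimes\Phi$ in each cell, with unused qubits in $|0\ket$. Its factor on sites $3,4,7,8$ has Schmidt rank at most $\chi$ between $\{3,4\}$ and $\{7,8\}$. Write this factor as $\sum_{i=1}^\chi\lambda_i|e_i\ket_{34}|f_i\ket_{78}$. The cell has four renormalized sites $1',2',3',4'$. Let all layers above the second produce $|0\dotsb0\ket$. The isometries of the second layer prepare $|00\ket_{1'2'}$ and $\sum_i\lambda_i|ii\ket_{3'4'}$, and the disentangler on $(2',3')$ is a swap. In the first layer, the isometries of $1'$ and $3'$ map $|0\ket$ to $\Phi_\chi$. Those of $2'$ and $4'$ map $|i\ket$ to $|e_i\ket$ and $|f_i\ket$, respectively. All other disentanglers are identities.

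(b) The first-layer disentanglers on $(2,3)$ and $(4,5)$ act within the region $\{2,3,4,5\}$, and so does the isometry of $2'$. These tensors are joined to the rest of the network by two legs of dimension $d$ and one of dimension at most $K\chi$. The Schmidt rank of the region is thus at most $K\chi^3=KrD$, where $D=\chi^3/r$ is the Schmidt rank of $\Phi$ for this region. After measuring the spectators, consider a resulting unit vector $\Theta$ with cell energy $E$. Write its projection onto $\Phi$ as $\xi\otimes\Phi$. Then $\|\Theta-\xi\otimes\Phi\|\leq\sqrt E$ and $\|\xi\|\geq1-\sqrt E$. As $\hR$ commutes with the projection, $\|\hR^{1/2}\xi\|\leq\sqrt E$. Lemma~\ref{lem:pad} gives $\sqrt\eta\leq4\sqrt E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mera}]
Take a Hamiltonian $\hH'$ from Theorem~\ref{thm:main}, and denote its length by $L'$ and its bond dimension by $r$. We may assume $n\geq5$. Encode each of its sites in four qubits, and let $\A$ and $\B$ be the two halves of this chain. Apply Proposition~\ref{prop:mera} with $\hR=\hH'/L'$ and $q=\max(2L',\log r)=O(L')$. For $\hH_\Phi$, take the sum of the two-qubit projectors onto the complements of the individual Bell states. Every term acts on at most eight qubits within six consecutive sites.

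If $z\in\Lang$, bond dimension $\chi$ reaches an energy of at most $2^{-n}\Delta/L'$ per cell. If $z\notin\Lang$, the energy per cell at bond dimension $K\chi$ is at least $\Delta/(16L')$. A sufficiently high power $K$ of $n$ gives $K\geq q^\alpha$ and $\Delta\geq1/\poly(q)$. For every $z$, the state from Theorem~\ref{thm:main}(a), tensored with $\Phi$, has energy at most $2^{-n}\Delta/L'$ per cell.
\end{proof}

\section{Extensive Hamiltonians and Trotterized TNS}\label{sec:ext}
Theorem~\ref{thm:main} extends to energy densities of arbitrarily long chains. Place copies of its Hamiltonian side by side. Products of the states in (b) are MPS and TTNS with bond dimension $\chi$. The bound (c) applies to each copy, with the other copies as spectators. The two cases then have energies per site of at most $2^{-n}\Delta/L$ and at least $\Delta/L$.

For MPS, we can also achieve translation invariance at the price of the site dimension $d=16L$. Attach a label in $\mathbb{Z}_L$ to each site. Let a bond carry $\hh_i$ if its labels are $(i,i+1)$ with $1\leq i<L$, nothing if they are $(L,1)$, and a unit penalty otherwise. The upper bound is unchanged. For the lower bound, measure the labels. Every window of $2L$ sites then contains a penalized bond or a full copy of the original chain. So the energy per site is at least $\Delta/(2L)$ for lengths divisible by $2L$. After subtraction of a constant, these Hamiltonians belong to the class for which Refs.~\cite{MiaoBarthel,BarthelMiao} establish the absence of barren plateaus.

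With still larger sites, no history state is needed and the precision becomes constant.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Apply Proposition~\ref{prop:amp} to an NP-complete language, so that $N\leq\poly(n)$. Fix $m$ with $(1+\gamma)^m>K$, put $\varepsilon:=\eta_m/128$, and fix $t$ with $\mathrm{e}^{-8g^2t}\leq\varepsilon/2$. Let $r:=N^m$. The rejection operator $\hR$ is a matrix of size $\poly(r)$, and its definition through the three tests allows us to compute it in polynomial time.

For MPS, let each site be $\B\otimes\A$ and let $\chi=r$. The term $\hh_i$ is $\hR$, acting on $\A$ of site $i$ and $\B$ of site $i+1$. If $z\in\Lang$, place the state of Proposition~\ref{prop:amp}(b) on every bond. This MPS has energy density at most $\varepsilon/2$. If $z\notin\Lang$, every term has expectation value at least $\eta_m$ at bond dimension $K\chi$, as all other registers are spectators.

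For TTNS, keep only the terms with $i\equiv2\pmod4$. The product of the corresponding bond states has Schmidt rank at most $r$ for every dyadic interval. The tree edge above sites $i-1$ and $i$ separates the two registers of $\hh_i$, which gives an energy density of at least $\eta_m/4$ for $z\notin\Lang$.

For MERA, use Proposition~\ref{prop:mera} with $\chi=\dim\A$. Let $\hH_\Phi$ be a sum of three projectors, one for each entangled pair of sites. The energy density is at most $\varepsilon/2$ in one case and at least $\eta_m/128$ in the other.

In all three Hamiltonians, different terms act on disjoint sets of qubits. A ground state is found by diagonalizing $\hR$.
\end{proof}

On quantum computers, one uses Trotterized tensors, which are short circuits on the qubits of the bonds \cite{MiaoVQE,MiaoBarthel}. Suppose that such MPS or TTNS, with bond dimension $L^\alpha\chi$ and $\poly(L,q,1/\delta)$ gates per tensor, always came within $\delta$ of $E_\chi$ for nearest-neighbor chains with $d=16$. The list of gates would then be a classical certificate for the energy problem with slack $L^\alpha$. A quantum computer could check it by preparing the state and measuring its energy. Theorem~\ref{thm:main} would give $\mathrm{NEXP}\subseteq\mathrm{QMA}\subseteq\mathrm{EXP}$. Hence, unless $\mathrm{EXP}=\mathrm{NEXP}$, polynomial-size Trotterized tensors cannot always match the variational optimum of full tensors, even with this slack.

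\section{Discussion}
An optimizer that always returns a TNS of bond dimension $K\chi$ with energy below $E_\chi+(b-a)/2$ solves the energy problem with slack $K$. By Theorems~\ref{thm:main} and \ref{thm:mera}, no deterministic optimizer of this kind runs in time polynomial in $\chi$, or even in the Hilbert-space dimension, unless $\mathrm{EXP}=\mathrm{NEXP}$. A randomized or quantum optimizer with that running time would place NEXP in randomized or quantum exponential time. In the setting of Theorem~\ref{thm:dense}, a $\poly(\chi)$-time quantum optimizer would solve NP-complete problems efficiently. These statements do not depend on the parametrization, the initialization, or the order in which tensors and layers are updated.

Sizable gradients and a tractable physical problem are therefore, under these standard complexity assumptions, not enough for efficient convergence to the best TNS. Every Hamiltonian constructed here has a known state of nearly minimal energy. What is hard is to decide whether a comparable state fits into the given bond dimension.

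The results concern the worst case. The Hamiltonians are engineered and are not promised to have a constant gap, so there is no conflict with the efficient algorithm for gapped chains \cite{LVV} or with the good performance of TNS methods for common models. Moreover, each instance of Theorem~\ref{thm:main} is built for a given slack $K$. Its easy state has bond dimension at most $\sigma^m\chi\leq(KL)^{O(1)}\chi$.

Several questions remain open. We do not know whether NEXP-hardness survives a slack that is a power of $\chi$. Our MERA results require sites whose dimension grows with $\chi$, and our translation-invariant instances also require a growing site dimension. Finally, the proof of Proposition~\ref{prop:amp} uses a tail of the Schmidt spectrum with weight $\gamma^m$. It does not settle the complexity of the corresponding problem for the von Neumann entropy \cite{Gharibian}.

\end{document}
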